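# Tight plug-and-play runtime bounds for dual-tree algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curtin, Lee, March and Ram bounded the running time of every dual-tree algorithm on cover trees. Their bound contains two terms, for tree imbalance and for a difference of scale between the datasets, which can be quadratic even when the expansion constant is 2. We prove a problem-independent bound without these terms. In any metric space, the traversal visits fewer than $2\Pi$ node combinations, where $\Pi$ is a packing number of the set of point pairs that does not involve the trees. In doubling metrics this bound is tight up to a constant factor on every run of every dual-tree algorithm. For arbitrary pruning rules, we also determine the worst case in the original parameters: with a fixed expansion constant and at most $w$ reference nodes kept at a time, it is $\Theta(N\log^w N)$ for each fixed $w$. The applications give linear bounds that require no dimension bound on the query set. For exact range counting, after an arbitrarily small distortion of the instance, the traversal is optimal up to a constant factor among all algorithms based on distance evaluations.

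## 1. Dual-tree algorithms

Many computations in machine learning relate each point of a query set $S_q$ to each point of a reference set $S_r$. Nearest neighbor search, kernel density estimation and range search are examples, and each takes quadratic time if the pairs are handled one by one. The dual-tree algorithms of Gray and Moore (2001) index both sets with trees and dispose of whole blocks of pairs at once. In the formulation of Curtin et al. (2013), such an algorithm consists of a traversal and two problem-specific functions. `BaseCase()` processes a pair of points, and `Score()` decides whether a pair of nodes can be pruned.

Ram et al. (2009) analyzed several of these algorithms on the cover trees of Beygelzimer et al. (2006). Curtin et al. (2015, Theorem 1) then gave a bound for every choice of the two functions:

$$O\big(c_r^4\,|R^*|\,\chi\psi\,(N+i_t(\mathscr T_q)+\theta)\big).\tag{1}$$

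Here $c_r$ is the expansion constant of $S_r$, $|R^*|$ is the largest number of reference nodes kept at one time, and $\chi,\psi$ are the costs of the two functions. The imbalance $i_t$ counts missing levels in the query tree, and $\theta$ accounts for reference levels below the bottom of the query tree. Elkin and Kurlin (2022b) observed that a linear running time would need $i_t=O(c^{O(1)}N)$, and that no such estimate was known. We will see that it is false.

We improve (1) in three ways.

1. We bound the number of visited node combinations by a packing number of $S_q\times S_r$ (Theorem 1). If the rule prunes node pairs that are small compared with their distance, this number is linear in $N$, with a constant that depends on the dimension of $S_r$ but not of $S_q$ (Corollary 1).
2. We show that this bound is tight on every run in doubling metrics. For geometric rules, no other ball trees or traversal can do better by more than a constant factor, given a small slack in the rule (Theorem 2).
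3. If nothing but $|R^*|$ is known about the rule, $N+i_t+\theta$ can be replaced by $N\binom{H+|R^*|-1}{|R^*|}$, where $H=O(c_r^2\log N)$. The resulting power of $\log N$ is best possible (Theorem 3).

Section 2 fixes notation, Section 3 introduces the packing number, and Section 4 proves the general bounds. Sections 5–7 apply them to the three problems treated by Curtin et al. (2015). Section 7 also proves the lower bound for range counting.

## 2. Preliminaries

The sets $S_q$ and $S_r$ lie in a metric space with distance $d$ and may overlap. Their sizes are $N_q,N_r\ge2$, and $N=N_q+N_r$. Logarithms are to base 2. A distance evaluation takes unit time, and $\chi,\psi\ge1$. As in (1), the trees are given and their construction is not counted.

| Symbol | Meaning |
|---|---|
| $\mathscr N_i,\ p_i,\ s_i$ | a tree node, its point and its scale |
| $\mathscr D_i$ | the points at the leaves below $\mathscr N_i$ |
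| $\lambda_i$ | the radius bound $2^{s_i+1}$, which is zero for a leaf |
| $B_S(p,t)$ | the points of $S$ at distance at most $t$ from $p$ |
| $h(x)$ | the distance from $x$ to $S_r$ |

### 2.1 The cover tree

A cover tree on $S$ has nested levels $C_s\subseteq C_{s-1}$ for $s\in\mathbb Z$. The level $C_s$ is a single point for large $s$ and all of $S$ for small $s$. Distinct points of $C_s$ are more than $2^s$ apart, and each point of $C_{s-1}$ has a parent in $C_s$ at distance at most $2^s$.

We use the explicit tree, in which nodes with only one child are contracted. An internal node $\mathscr N_i$ then has at least two children. They have smaller scales, and their points are distinct members of $C_{s_i-1}$ within distance $2^{s_i}$ of $p_i$. Leaves have scale $-\infty$. The tree has fewer than $2|S|$ nodes, and $p_i\in\mathscr D_i\subseteq B_S(p_i,\lambda_i)$.

### 2.2 Expansion and doubling constants

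**Definition 1.** The *expansion constant* of $S$ (Karger and Ruhl, 2002) is the least $c\ge2$ with $|B_S(p,2t)|\le c|B_S(p,t)|$ for all $p\in S$ and $t>0$. The *doubling constant* is the least $\gamma$ such that each such ball $B_S(p,2t)$ is covered by $\gamma$ balls of radius $t$ centered in $S$. We put $b=\min(c,\gamma)$.

For $t>1$, let $\kappa(t)$ be the largest size of a subset of $S$ whose aspect ratio, its largest distance divided by its smallest, is less than $t$. Subscripts $q$ and $r$ on these constants indicate the dataset. The next two lemmas are standard; compare Beygelzimer et al. (2006, Section 4).

**Lemma 1.** $\kappa(t)\le b^{\lceil\log(2t+1)\rceil}$.

*Proof.* Let $A$ be such a subset, and write its diameter as $t\delta$. Its points are more than $\delta$ apart. It is covered by $\gamma^{\lceil\log 2t\rceil}$ balls of radius $\delta/2$, each containing at most one of its points.

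For the bound in $c$, choose $p\in A$ minimizing $|B_S(p,\delta/2)|$. The balls of radius $\delta/2$ around the points of $A$ are disjoint and lie in $B_S(p,(t+\frac12)\delta)$. That ball has at most $c^{\lceil\log(2t+1)\rceil}|B_S(p,\delta/2)|$ points. ∎

**Lemma 2.** A node has at most $b^4$ children. A root-to-leaf path has $O(c^2\log|S|)$ internal nodes.

*Proof.* The points of the children have aspect ratio less than 4, which gives the first claim.

Suppose a node of scale $s$ lies above the leaf $y$. One of its children has a point $y'$ with $2^{s-2}<t\le3\cdot2^s$, where $t=d(y,y')$. The balls of radius $t/3$ around $y$ and $y'$ are disjoint, and
$$|B_S(y,t/3)|\le|B_S(y',4t/3)|\le c^2|B_S(y',t/3)|.$$
Hence $|B_S(y,2^{s+2})|\ge(1+c^{-2})|B_S(y,2^{s-4})|$. Applying this at every sixth node of a path with $H$ internal nodes gives $(1+c^{-2})^{H/6}\le|S|$. ∎

## 3. Pair packings

We first show that neither a small expansion constant nor a careful tree construction can control imbalance.

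Let $n=2^H$. Number the binary strings of length less than $H$ by $\nu=1,\dots,n-1$ in preorder, visiting $a0$ before $a1$, and put $s_a=-2\nu(a)$. Let $U_H$ be the set of strings of length $H$. Two distinct strings with longest common prefix $a$ are at distance $\frac34 2^{s_a}$. This is an ultrametric.

**Lemma 3.** The set $U_H$ has expansion constant 2. Every cover tree on it is the complete binary tree of prefixes, with node $a$ at scale $s_a$, and has imbalance $\Omega(n^2)$.

*Proof.* Each ball consists of the extensions of one string. Scales of a node and its child differ by at least 2, so doubling the radius shortens that string by at most one symbol. Thus $c=2$.

By separation, covering and the ultrametric inequality, $C_s$ has exactly one point in each ball of radius $2^s$. This determines the shape and scales of the tree.

In the definition of Curtin et al. (2015), a leaf with parent scale $s$ contributes $\max(s-s_{\min}-1,0)$ to $i_t$, where $s_{\min}$ is the smallest finite scale. The $n/2$ parents of leaves have distinct scales, so these contributions sum to $\Omega(n^2)$. ∎

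We therefore measure difficulty without reference to the trees. Let $X=S_q\times S_r$. For $z=(x,y)$ and $z'=(x',y')$ in $X$, write
$$d(z)=d(x,y),\qquad D(z,z')=\max\{d(x,x'),d(y,y')\}.$$
Diameters of subsets of $X$ refer to $D$.

**Definition 2.** A *resolution* is a function $\tau:X\to[0,\infty]$. A set $Z\subseteq X$ is a *$\tau$-packing* if
$$D(z,z')>\min\{\tau(z),\tau(z')\}\quad\text{for all distinct }z,z'\in Z.$$
Let $\Pi(\tau;Y)$ be the largest size of a $\tau$-packing inside $Y\subseteq X$, and let $\Pi(\tau)=\Pi(\tau;X)$.

The value $\tau(z)$ will describe how finely an algorithm examines the neighborhood of $z$. It plays the role that local feature size plays in mesh generation (Ruppert, 1995). The number $\Pi(\tau;Y)$ is at most $|Y|$, is subadditive in $Y$, and cannot increase when $\tau$ increases. We need two further estimates.

**Lemma 4.** If $0<\epsilon\le1$ and $\tau\ge\epsilon\operatorname{diam}Y$ on $Y$, then $\Pi(\tau;Y)\le\kappa_q(2/\epsilon)\,\kappa_r(2/\epsilon)$.

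*Proof.* We may assume $\Delta=\operatorname{diam}Y>0$. In each of the two projections of $Y$, choose a maximal subset with pairwise distances greater than $\epsilon\Delta/2$. Both subsets have aspect ratio less than $2/\epsilon$. Round each coordinate of a pair to a nearest chosen point. Two pairs with the same rounding are within distance $\epsilon\Delta$, so a packing contains at most one of them. ∎

**Lemma 5.** For every $\rho\ge1$ and every query set,
$$\Pi(d/\rho)\le\kappa_r(25\rho)\big(N_r+(9+\log\rho)N_q\big).$$

The proof adapts the charging argument for well-separated pair decompositions (Callahan and Kosaraju, 1995; Har-Peled and Mendel, 2006). That argument needs a packing bound on both sides. We avoid one for $S_q$ by moving query points to their nearest reference points.

*Proof.* Order each of the two sets separately so that every point is as far as possible from its predecessors (Gonzalez, 1985). Let $\sigma(p)$ be the distance from $p$ to its predecessors, with $\sigma=\infty$ for the first point. Then $\sigma$ is nonincreasing along each order. Within either set:

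- distinct points satisfy $d(p,p')\ge\min\{\sigma(p),\sigma(p')\}$;
- for $t>0$, every point is within distance $t$ of a point with $\sigma>t$.

Let $Z$ be a $(d/\rho)$-packing. At most $N_q$ pairs have $d(z)=0$. For every other $z\in Z$, put $t=d(z)/(4\rho)$ and choose $\hat z$ with $D(z,\hat z)\le t$ whose coordinates both have $\sigma>t$. Then
$$d(z)/2\le d(\hat z)\le3d(z)/2.$$

The map $z\mapsto\hat z$ is injective. Indeed, if $\hat z=\hat z'$ and $d(z)\le d(z')$, then $d(z')\le3d(z)$. This gives $D(z,z')\le d(z)/\rho$, which forces $z=z'$.

It remains to count the pairs $(x,y)\in X$ with
$$0<d(x,y)<6\rho\min\{\sigma(x),\sigma(y)\}.$$
At most one has $\sigma(x)=\sigma(y)=\infty$. The others fall into three classes.

*Class 1: $\sigma(x)\le\sigma(y)$.* Fix $x$. The possible points $y$ have pairwise distances in $[\sigma(x),12\rho\sigma(x))$. This class has at most $N_q\kappa_r(12\rho)$ pairs.

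*Class 2: $\sigma(y)<\sigma(x)$ and $h(x)\le\sigma(y)/4$.* Fix $y$. The possible points $x$ have pairwise distances in $(\sigma(y),12\rho\sigma(y))$. Move each to a nearest reference point. The distances now lie in $(\sigma(y)/2,\,12.5\rho\sigma(y))$, so the images are distinct and have aspect ratio less than $25\rho$. This class has at most $N_r\kappa_r(25\rho)$ pairs.

*Class 3: $\sigma(y)<\sigma(x)$ and $h(x)>\sigma(y)/4$.* Fix $x$. We have $0<h(x)\le d(x,y)<24\rho h(x)$. Cover this range by $\lceil\log24\rho\rceil\le6+\log\rho$ intervals $[t,2t)$. The points $y$ belonging to one interval have $\sigma(y)>t/(6\rho)$ and are less than $4t$ apart. This class has at most $N_q(6+\log\rho)\kappa_r(24\rho)$ pairs.

Adding the counts proves the lemma. ∎

## 4. General runtime bound

A *combination* $v=(\mathscr N_q,\mathscr N_r)$ has center $z_v=(p_q,p_r)$, scale $s_v=\max(s_q,s_r)$ and cell $X_v=\mathscr D_q\times\mathscr D_r$. For $z\in X_v$, the distance $d(z)$ lies between
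$$d_{\min}=\max\{0,\ d(z_v)-\lambda_q-\lambda_r\}\quad\text{and}\quad d_{\max}=d(z_v)+\lambda_q+\lambda_r.$$

To *split* a combination of finite scale is to replace its node of larger scale by each of that node's children. Ties go to the query node. Repeated splitting, starting from the two roots, defines the *pair tree*. Each of its internal vertices has at least two children, whose cells partition its cell.

**Algorithm 1.** The standard traversal, started at the two roots.

```
Traverse(N_q, R):
1  for each N_r in R: BaseCase(p_q, p_r)
2  R <- { N_r in R : Score(N_q, N_r) is finite }
3  if R is empty: return
4  s_max <- largest scale in R
5  if s_q < s_max:                          (reference recursion)
6      replace each node of scale s_max in R by its children
7      Traverse(N_q, R)
8  else:                                    (query recursion)
9      for each child N_c of N_q: Traverse(N_c, copy of R)
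```

This is the traversal of Curtin et al. (2015), with the two problem-specific functions moved to the start of each call. The splitting rule is the same. The placement ensures that pairs of leaves receive base cases and that each combination is scored just before it is split. We let $|R^*|$ be the largest size of $R$ after line 2, or 1 if that is larger.

We also consider the *depth-first traversal*. It calls both functions once on a combination and, unless the combination is pruned, recurses into its children in the pair tree. If pruning depends only on the combination, both traversals visit the same combinations.

Let $V$ be the number of distinct combinations visited in a run. Call a visited combination *terminal* if it is not split. The terminal cells partition $X$.

**Lemma 6.** If $v$ is a child of a combination of scale $s$, then both coordinates of $z_v$ belong to level $C_{s-1}$ of their respective trees.

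*Proof.* The point of a root belongs to every level. Any other node of $v$ was introduced by splitting an ancestor of $v$ at some scale $s'\ge s$. Its point is therefore in $C_{s'-1}\subseteq C_{s-1}$. ∎

Define the *scale of a call* of Algorithm 1 that reaches line 4 as $s=\max(s_q,s_{\max})$. Every combination split in that call has scale $s$. These scales do not increase along the recursion, so the same argument shows that the points of $R$ at line 4 are distinct members of $C_{s-1}$.

**Definition 3.** A run *respects* $\tau$ if $\tau(z)\le2^{s_v-1}$ for every split combination $v$ and every $z\in X_v$.

This places no restriction on the two functions, which may keep arbitrary state. The resolution is the problem-dependent quantity to be plugged in.

**Theorem 1.** In any metric space and for any two cover trees, a run that respects $\tau$ satisfies
$$V\le2\,\Pi(\tau)-1.$$
Its running time is $O(|R^*|(\chi+\psi)\Pi(\tau))$ with Algorithm 1, and $O((\chi+\psi)\Pi(\tau))$ with the depth-first traversal.

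*Proof.* If the root is not split, then $V=1$. Otherwise, take distinct terminal combinations $v,v'$ whose parents have scales $s\ge s'$. Their cells are disjoint and contain their centers, so $z_v\ne z_{v'}$. By Lemma 6, all coordinates of both centers lie in level $s'-1$. Separation in a coordinate where the centers differ gives
$$D(z_v,z_{v'})>2^{s'-1}\ge\tau(z_{v'}).$$
The last inequality is Definition 3 applied to the parent of $v'$.

Thus the terminal centers form a $\tau$-packing. The visited combinations form a tree with at most $\Pi(\tau)$ leaves and no vertex with exactly one child. Hence $V\le2\Pi(\tau)-1$.

The depth-first traversal spends $O(\chi+\psi)$ time per combination. A call of Algorithm 1 spends that much per member of its input set $R$. After a query recursion, all these combinations are new. After a reference recursion, at most $|R^*|$ are old. Each reference recursion splits a combination, and none is split twice, so there are at most $V$ reference recursions. The total time is $O((\chi+\psi)(V+|R^*|V))$. ∎

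Lemma 5 and subadditivity give the form used in the applications.

**Corollary 1.** Suppose a run respects $\tau$, and $\tau\ge d/\rho$ outside a set $F\subseteq X$, where $\rho\ge1$. Then
$$V\le2\kappa_r(25\rho)(9+\log\rho)N+2\,\Pi(\tau;F).$$
In particular, if $F$ is empty, Algorithm 1 takes time
$$O\big(b_r^{6+\lceil\log\rho\rceil}\log(2\rho)\,|R^*|\,(\chi+\psi)\,N\big).$$

We next show that Theorem 1 loses only a constant factor when $b_q$ and $b_r$ are bounded. Call $m:X\to[0,\infty)$ a *margin* for `Score()` if
$$|m(x,y)-m(x',y')|\le d(x,x')+d(y,y')$$
for all pairs, and `Score()` prunes $v$ whenever $\lambda_q+\lambda_r<m(z_v)$. For $0<\epsilon\le1$, let $M_\epsilon$ be the least size of a cover of $X$ by sets $Y$ on which $m\ge\epsilon\operatorname{diam}Y$.

**Theorem 2.**

(a) Every run of every dual-tree algorithm, with either traversal, respects a resolution $\tau$ with $\Pi(\tau)\le(b_qb_r)^6V$.

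(b) If $m$ is a margin for `Score()`, then every run respects $m/16$, and
$$V\le2\,\kappa_q(32/\epsilon)\,\kappa_r(32/\epsilon)\,M_\epsilon.$$

*Proof.* (a) If the root is terminal, take $\tau=\infty$. Otherwise, on each terminal cell put $\tau=2^{s-1}$, where $s$ is the scale of its parent. Scales do not increase down the pair tree, so the run respects $\tau$. The cell has diameter at most $2^{s+2}$. By Lemma 4 with $\epsilon=1/8$, it holds at most $\kappa_q(16)\kappa_r(16)\le(b_qb_r)^6$ members of a packing.

(b) If $v$ is split and $z\in X_v$, then
$$m(z)\le m(z_v)+\lambda_q+\lambda_r\le2(\lambda_q+\lambda_r)\le2^{s_v+3}.$$
So the run respects $m/16$. Apply Theorem 1, and then Lemma 4 with parameter $\epsilon/16$ to each set of a smallest cover. ∎

By (a), any valid bound on $V$ can be recovered from Theorem 1 up to the factor $2(b_qb_r)^6$.

Part (b) is an instance-optimality statement. Let a competitor use any traversal of any ball trees centered at data points. Suppose it prunes only when $(1+2\epsilon)(\lambda_q+\lambda_r)\le m(z_v)$, where $\lambda_q,\lambda_r$ are its own radii. A pruned cell has diameter at most $2(\lambda_q+\lambda_r)$, and $m\ge2\epsilon(\lambda_q+\lambda_r)$ on it. The pruned cells and base cases cover $X$, so the competitor makes at least $M_\epsilon$ calls. Up to this slack, rebalancing the trees can save only a constant factor.

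Finally, we determine what can be deduced from $|R^*|$ alone.

**Theorem 3.** Let $H=O(c_r^2\log N_r)$ be the largest number of internal nodes on a root-to-leaf path of the reference tree, and let $w=|R^*|$.

(a) For arbitrary `BaseCase()` and `Score()`, Algorithm 1 makes at most $N_q\binom{H+w-1}{w}$ reference recursions and takes time
$$O\left(b_r^4\,w\,(\chi+\psi)\,N_q\binom{H+w-1}{w}\right).$$

(b) For all $H\ge w\ge1$, there is a range search instance with $N_q=N_r=2^H$, $c_q=c_r=2$ and $|R^*|=w$ on which it makes at least $N_q\binom Hw$ reference recursions.

*Proof.* (a) Fix a query point. Consider the chain of calls whose query node has that point below it, and let $R_1,R_2,\dots$ be their sets after line 2. Say that a reference subtree is *present* at time $i$ if one of its nodes is in $R_i$. These times form an interval. For the subtrees of siblings, all nonempty intervals start together.

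We claim the following. If a subtree has at most $k$ internal nodes on each path, and never has more than $j\ge1$ nodes in one $R_i$, then at most $\binom{k+j-1}{j}$ of its nodes are split along the chain. The argument resembles register counting for expression trees (Sethi and Ullman, 1970).

The claim is clear for $k\le1$. For $k\ge2$, order the child subtrees that are ever present by their last time of presence, latest first. Whenever the $i$th is present, so are the first $i-1$. Hence there are at most $j$ of them, and the $i$th never occupies more than $j-i+1$ places. By induction, the number of split nodes is at most
$$1+\sum_{i=1}^{j}\binom{k+i-2}{i}=\binom{k+j-1}{j}.$$

Every reference recursion lies on one of the $N_q$ chains and splits a reference node there. This proves the first assertion. There are fewer than $2N_q$ calls that do not come from a reference recursion. By Lemma 2, every call receives at most $b_r^4w$ nodes, which gives the time bound.

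(b) Let $n=2^H$ and $S_r=U_H$. Let $S_q$ be a disjoint copy of $U_H$ with distances multiplied by $4^n$. Let $G\subseteq S_r$ consist of the strings with fewer than $w$ zeros, and put
$$d(x,y)=4^n+d(y,G)\qquad(x\in S_q,\ y\in S_r).$$
This is a metric, because $d(\cdot,G)$ is 1-Lipschitz and $4^n$ exceeds both diameters.

Take the range $[0,u]$ with $u=4^n-4^{-n}$. No pair is in range, so the range search rule (Section 7) prunes exactly when $d_{\min}>u$. That is, it keeps a combination exactly when
$$d(p_r,G)+4^{-n}\le\lambda_q+\lambda_r.$$

Internal query nodes have positive scales and reference nodes have negative scales. Each query leaf is therefore reached with only the reference root in $R$. From then on $\lambda_q=0$, and reference leaves are pruned. An internal node $a$ with fewer than $w$ zeros has $d(p_a,G)\le\frac342^{s_a}$ and $4^{-n}\le2^{s_a}$, so it is kept. Any other internal node has no extension in $G$, so $d(p_a,G)\ge3\cdot2^{s_a}$ and it is pruned.

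The kept nodes are split one at a time, in preorder. When $a$ is about to be split, the other members of $R$ are the nodes $a'1$ for which $a'0$ is a prefix of $a$. Thus $|R|\le w$, with equality at $a=0^{w-1}$. Counting only the strings with exactly $w-1$ zeros gives $\sum_{k<H}\binom{k}{w-1}=\binom Hw$ reference recursions per query point. ∎

For fixed $c_r$ and $w$, and constant-time functions, the worst case is therefore $\Theta(N\log^wN)$. In particular, a linear bound needs some information about the rule beyond $|R^*|$.

The closest general result after (1) is that of Elkin and Kurlin (2022a). They replace $i_t+\theta$ by a paired imbalance, which counts, for each query point, the occupied reference levels at or below its own. This too is quadratic when $S_q=S_r=U_H$. Elkin and Kurlin (2022b) showed that the number of iterations of a cover tree search can exceed the depth times $|R^*|$. Theorem 3 gives the correct order for fixed $|R^*|$.

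Linear bounds without imbalance terms are known for particular problems when all the data are doubling. Examples are well-separated pair decompositions (Har-Peled and Mendel, 2006) and approximate Hausdorff distance (Chubet et al., 2025). Buchin et al. (2026) proved that the net-tree decomposition has size within a constant factor of the smallest well-separated pair decomposition. Theorem 2(b) is the analogue for arbitrary margins; their setting corresponds to $m$ proportional to $d$. Bounding branch-and-bound work by packing numbers is also an established technique in Lipschitz optimization (Munos, 2011; Bachoc et al., 2021).

## 5. Nearest neighbor search

Here we must find, for each $x\in S_q$, a reference point at distance $h(x)$. `BaseCase()` maintains the closest reference point seen for $x$ and its distance $\hat h[x]$, initially infinite. `Score()` prunes when
$$d_{\min}>\hat h[p_q]+\lambda_q.$$
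This is the rule of Curtin et al. (2015), with ties kept.

Let $k(x)$ be the number of $y\in S_r$ with $d(x,y)<2h(x)$. Let $c_{qr}$ be the largest expansion constant among $S_r$ and the sets $S_r\cup\{x\}$ for $x\in S_q$. Then $k(x)\le c_{qr}$: the points counted lie in a ball around $x$ of radius less than $2h(x)$, and the ball of half that radius contains only $x$.

**Theorem 4.** With these functions, Algorithm 1 finds all nearest neighbors and satisfies
$$V=O\Big(b_r^{12}N+\sum_{x\in S_q}k(x)\Big),\qquad |R^*|\le b_r^8+\max_xk(x).$$
Its running time is $O((b_r^8+c_{qr})(b_r^{12}+c_{qr})N)$.

*Proof.* If a cell contains a pair $(x,y)$ with $d(x,y)=h(x)$, then
$$d_{\min}\le h(x)\le h(p_q)+\lambda_q\le\hat h[p_q]+\lambda_q.$$
Such a cell is never pruned, so the algorithm is correct.

Consider a call of scale $s$. One surviving reference node has a nearest neighbor of $p_q$ below it. Its base case in line 1 ensures that $\hat h[p_q]\le h(p_q)+2^{s+1}$. Every survivor therefore satisfies
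$$d(p_q,p_r)\le h(p_q)+8\cdot2^s.\tag{2}$$
For $(x,y)$ in its cell, the triangle inequality gives $d(x,y)-h(x)\le14\cdot2^s$. So the run respects
$$\tau(x,y)=\frac{d(x,y)-h(x)}{28}.$$
Outside $F=\{(x,y):d(x,y)<2h(x)\}$ we have $\tau\ge d/56$. Corollary 1 gives the bound on $V$, since $\kappa_r(1400)\le b_r^{12}$ and $|F|=\sum_xk(x)$.

At most $k(p_q)$ survivors have $d(p_q,p_r)<2h(p_q)$. By (2), the others have their points within $16\cdot2^s$ of $p_q$. These points lie in $C_{s-1}$, so there are at most $\kappa_r(64)\le b_r^8$ of them. If $s=-\infty$, there is at most one. The time bound follows from Theorem 1. ∎

The earlier dual-tree bound is $O(c_r^4c_{qr}^5(N+i_t+\theta))$, and the single-tree search of Elkin and Kurlin (2023) takes $c_{qr}^{O(1)}\log N$ time per query. Our exponents are larger than those of the dual-tree bound, and we have not optimized them. The gain is in the dependence on $N$.

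## 6. Approximate kernel density estimation

Let $\mathcal K$ be a nonnegative, nonincreasing, $L$-Lipschitz function of distance. We want the normalized density $N_r^{-1}\sum_y\mathcal K(d(x,y))$ to within $\epsilon$ for every query $x$. Choose $a>0$ with $\mathcal K(t)<\epsilon$ for all $t>a$, and put $\zeta=\max(1,La/\epsilon)$. For the kernels of Curtin et al. (2015), $La/\epsilon$ is their parameter $\zeta$.

We use their `Score()`, which prunes when $\mathcal K(d_{\min})-\mathcal K(d_{\max})<\epsilon$. On pruning, it adds $|\mathscr D_r|$ times the mean of these two kernel values to a total stored at $\mathscr N_q$. Pairs of leaves are always pruned, so `BaseCase()` can be empty. Each pair then contributes once, with error less than $\epsilon/2$. A final pass down the query tree collects the totals in linear time.

**Theorem 5.** For every query set, the depth-first traversal computes these estimates in time
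$$O\big((b_r^{11}+b_r^{8+\lceil\log\zeta\rceil})N\big).$$
For Algorithm 1, the bound is multiplied by $|R^*|\le\kappa_r(48\zeta)$.

*Proof.* An unpruned combination of scale $s$ has $d_{\max}-d_{\min}\le2^{s+3}$. The Lipschitz bound gives $a/\zeta\le\epsilon/L\le2^{s+3}$. Also $\mathcal K(d_{\min})\ge\epsilon$, so $d_{\min}\le a$, and $d(z)-a\le2^{s+3}$ throughout its cell. Hence the run respects
$$\tau=\tfrac1{16}\max\{a/\zeta,\ d-a\}.$$

Outside $F=\{z:d(z)<2a\}$ we have $\tau\ge d/32$, and $\kappa_r(800)\le b_r^{11}$. In a packing inside $F$, the reference points paired with a fixed query have pairwise distances in $(a/(16\zeta),4a)$. Therefore
$$\Pi(\tau;F)\le N_q\kappa_r(64\zeta)\le N_qb_r^{8+\lceil\log\zeta\rceil}.$$
Corollary 1 gives the first claim.

In a call of scale $s$, some surviving combination has scale $s$, so $a\le8\zeta2^s$. All surviving reference points lie in $C_{s-1}$ and within $a+2^{s+2}\le12\zeta2^s$ of $p_q$. Their aspect ratio is less than $48\zeta$. ∎

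The corresponding bound of Curtin et al. (2015) is $O(c_r^{8+\lceil\log\zeta\rceil}(N+i_t+\theta))$. For $\zeta>4$, the depth-first bound has the same exponent, replaces $c_r$ by $b_r\le c_r$, and drops both extra terms.

## 7. Range search and range count

These problems ask for the reference points at distance in $[l,u]$ from each query, or for their number. Our `Score()` prunes when $[d_{\min},d_{\max}]$ is disjoint from $[l,u]$ or contained in it. In the second case it counts or reports the whole cell. Pairs of leaves are always pruned, and `BaseCase()` is empty. The depth-first traversal thus counts in time $O(V+N)$. Reporting takes additional time proportional to the output.

The interval of an unpruned combination contains $l$ or $u$. So $m=\min(|d-l|,|d-u|)$ is a margin. When $l=0$, so is $|d-u|$.

For $0<\alpha\le1$, let $E_\alpha$ be the number of pairs with $|d(z)-e|<\alpha e$ for some $e\in\{l,u\}$, and put $\beta=\lceil\log(1+1/\alpha)\rceil$.

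**Theorem 6.** For every query set and every such $\alpha$,
$$V=O\big((b_r^{11}+b_r^{7+\beta})N+E_\alpha\big).$$

*Proof.* The run respects $\tau=m/16$, and $\tau\ge d/32$ outside $F=\{z:m(z)<d(z)/2\}$. If $z\in F$ and $e$ is the endpoint nearest to $d(z)$, then $d(z)<2e$. Unless $z$ is counted by $E_\alpha$, we also have $\tau(z)\ge\alpha e/16$. For a fixed query and endpoint, a packing contains at most $\kappa_r(64/\alpha)\le b_r^{7+\beta}$ such pairs. Apply Corollary 1. ∎

Curtin et al. (2015) assume that each query has at most $|S_{\max}|$ answers, and that widening the range to $[(1-\alpha)l,(1+\alpha)u]$ adds at most $C$ more. Then $E_\alpha\le N_q(|S_{\max}|+C)$, so Theorem 6 is linear when these parameters are bounded.

When the answers are large, their bound is at least quadratic. The packing number still gives a subquadratic bound for a typical radius.

**Theorem 7.** Let $b=\max(3,b_r)$ and $u_0>0$. For any two datasets, if $l=0$ and $u$ is uniform in $[u_0,2u_0]$, then
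$$\mathbb E\,V=O\big(b^{12}N^{2-1/\log b}\big).$$

*Proof.* Use $m=|d-u|$ and $\tau=m/16$, and put $J=\lceil\log N/\log b\rceil$. Pairs with $m>u_0$ have $\tau\ge d/48$, so they contribute $O(b^{12}N)$ to $\Pi(\tau)$ by Lemma 5. The expected number of pairs with $m\le2^{-J}u_0$ is at most $2^{1-J}N^2$.

For $0\le j<J$, put $t=2^{-j}u_0$ and consider the pairs with $t/2<m\le t$. Fix, independently of $u$, a maximal subset of $S_r$ with pairwise distances greater than $t/64$. Round the reference coordinate $y$ to a nearest point $\hat y$ of this subset. Since $\tau>t/32$, rounding is injective on a packing of these pairs.

Each rounded pair satisfies $|d(x,\hat y)-u|\le2t$, and hence $d(x,\hat y)\le4u_0$. For fixed $x$, at most $\kappa_r(2^{j+9})\le b^{j+11}$ points $\hat y$ meet the second condition. Each meets the first with probability at most $2^{2-j}$. Therefore
$$\mathbb E\,\Pi(\tau)=O\Big(b^{12}N+2^{-J}N^2+b^{11}N\sum_{j<J}(b/2)^j\Big).$$
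The sum is at most $3N^{1-1/\log b}$, and $2^{-J}\le N^{-1/\log b}$. Apply Theorem 1. ∎

For range counting, optimality extends beyond tree algorithms. Fix a range $[0,u]$ with $u>0$, and let $0<\epsilon\le1$. On $S=S_q\cup S_r$, define
$$d_\epsilon=d+\epsilon\min(d,u/4),\qquad u_\epsilon=u+\epsilon u/4.$$
Then $d_\epsilon$ is a metric with $d\le d_\epsilon\le(1+\epsilon)d$. It orders all distances as $d$ does, and the instances $(d,u)$ and $(d_\epsilon,u_\epsilon)$ have the same answer.

Consider any randomized algorithm that accesses the metric only through distance evaluations. Require that, for every metric on $S$, it returns the number of pairs of $X$ within distance $u_\epsilon$ with probability at least $2/3$. It may be designed with the present instance in mind. Let $T$ be its expected number of evaluations on $d_\epsilon$.

**Theorem 8.** On either of the instances $(d,u)$ and $(d_\epsilon,u_\epsilon)$, with any cover trees, the dual-tree algorithm has
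$$V\le(b_qb_r)^{O(\log(2/\epsilon))}\,T,$$
where $b_q,b_r$ refer to $d$.

The proof uses local perturbations, as in lower bounds for Lipschitz optimization (Bachoc et al., 2021). Here they must also preserve the triangle inequality. Hetland (2020) gave a related covering description of optimal search for a single query.

*Proof.* Put $m=|d-u|$ and $\tau=m/32$. Passing to $d_\epsilon$ does not decrease the margin and at most doubles $D$. By Theorems 1 and 2(b), $V\le2\Pi(\tau)$ on both instances, with $\Pi$ measured in $d$.

Let $F=\{z:m(z)<\epsilon u/12\}$, and let $Z$ be a largest $\tau$-packing in $F$. Outside $F$ we have $d\le13m/\epsilon$. By Lemma 5 with $\rho=416/\epsilon$, it suffices to prove
$$N\le12T,\qquad |Z|\le6\,\kappa_q(128/\epsilon)\,\kappa_r(128/\epsilon)\,T.\tag{3}$$

We use the following observation. If a metric $d'$ has a different answer from $d_\epsilon$, then with probability at least $1/3$ the run on $d_\epsilon$ evaluates a distance on which they differ. This holds because runs with the same random bits agree until such an evaluation.

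*First inequality.* Given $p\in S$, choose $p'\ne p$ that forms a pair of $X$ with it. Change only the distances from $p$, in two ways: make them all equal to a large constant, or make them $u+d_\epsilon(p',\cdot)$. Both changes give metrics. Their answers differ, so one differs from the answer for $d_\epsilon$. Thus $p$ occurs in an evaluation with probability at least $1/3$, and $T\ge|S|/6\ge N/12$.

*A perturbation for each $z=(x,y)\in Z$.* On $S\times S$, define
$$\varphi(p,p')=\min\{d(p,x)+d(p',y),\ d(p,y)+d(p',x)\}$$
and
$$f=\begin{cases}\min\{d,\ u+(1+\epsilon)\varphi\}&\text{if }d(z)>u,\\ \max\{d,\ u+\eta-(1+\epsilon)\varphi\}&\text{if }d(z)\le u.\end{cases}$$
Choose $\eta>0$ so that $m(z)+\eta\le\epsilon u/12$, and so that $\eta$ is smaller than every positive value of $d+(1+\epsilon)\varphi-u$.

The function $f$ is symmetric and $(1+\epsilon)$-Lipschitz in each argument. Wherever $f\ne d$, the definition and the choice of $\eta$ give
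$$(1+\epsilon)\varphi\le|d-u|.\tag{4}$$
Since $|d-d(z)|\le\varphi$, at such places we also have $0<|f-d|\le m(z)+\eta-\epsilon\varphi$. Hence $\varphi<u/12$ and $d>u/2$ there. In summary, $|f-d|\le\epsilon u/12$ everywhere, and $f=d$ wherever $d\le u/2$.

Put $g=\epsilon\min(d,u/4)$ and $d'=f+g$. This function is symmetric, zero on the diagonal and positive elsewhere. To check $d'(p,p'')\le d'(p,p')+d'(p',p'')$, compare $d(p,p')$ and $d(p',p'')$ with $u/4$.

- If both are at least $u/4$, then $g$ supplies slack at least $\epsilon u/4$. This absorbs the three errors $|f-d|$.
- If both are smaller, all three original distances are below $u/2$, and $d'=d_\epsilon$ on the triangle.
- If only one is smaller, say $t=d(p',p'')$, then $d'(p',p'')=(1+\epsilon)t$ and $g(p,p'')\le g(p,p')$. The Lipschitz bound on $f$ gives the inequality.

So $d'$ is a metric. Moreover, $d'\le u_\epsilon$ exactly when $f\le u$. The difference $f-d$ has one sign throughout, and $z$ crosses the threshold, so the count changes. With probability at least $1/3$, the algorithm therefore evaluates a distance that satisfies (4) for this $z$.

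*Second inequality.* Fix an evaluated pair $(p,p')$ and put $t=|d(p,p')-u|/(1+\epsilon)$. Every $z$ for which it satisfies (4) lies in
$$Y=\{(x,y)\in X:d(x,p)+d(y,p')\le t\},$$
or in the same set with $p$ and $p'$ exchanged. Each of these sets has diameter at most $2t$, and $m\ge(1+\epsilon)t-t=\epsilon t$ on it. By Lemma 4 with parameter $\epsilon/64$, each contains at most $\kappa_q(128/\epsilon)\kappa_r(128/\epsilon)$ members of $Z$. Summing over evaluations and taking expectations proves (3). ∎

## 8. Conclusion

The number of combinations visited by a cover tree dual-tree algorithm is bounded by a packing number of the point pairs, and in doubling metrics this bound is tight on every run. To analyze a new algorithm, it is enough to read a resolution from its pruning rule and estimate that number. Corollary 1 does this for all pairs whose resolution is at least a fixed fraction of their distance, without reference to imbalance or to the dimension of the query set. If only $|R^*|$ is known, Theorem 3 gives the exact worst-case power of $\log N$.

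The optimality statements involve the dimensions of both datasets, and Theorems 2(b) and 8 need a positive slack $\epsilon$. Theorem 8 does not cover algorithms that use coordinates. The best exponents of $b_r$ in the applications remain open.

## References

F. Bachoc, T. Cesari and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021.

A. Beygelzimer, S. Kakade and J. Langford. Cover trees for nearest neighbor. *ICML*, 2006.

K. Buchin, J. Conradi, S. Har-Peled, A. Kalb, A. Lahiri, L. Plätz, C. Rehs and S. Wong. On small pair decompositions for point sets. arXiv:2601.22728, 2026.

P. B. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *Journal of the ACM*, 42, 1995.

O. A. Chubet, P. M. Parikh, D. R. Sheehy and S. S. Sheth. Approximating the directed Hausdorff distance. arXiv:2505.09046, 2025.

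R. R. Curtin, W. B. March, P. Ram, D. V. Anderson, A. G. Gray and C. L. Isbell. Tree-independent dual-tree algorithms. *ICML*, 2013.

R. R. Curtin, D. Lee, W. B. March and P. Ram. Plug-and-play dual-tree algorithm runtime analysis. *Journal of Machine Learning Research*, 16:3269–3297, 2015. arXiv:1501.05222.

Y. Elkin and V. Kurlin. Paired compressed cover trees guarantee a near linear parametrized complexity for all $k$-nearest neighbors search in an arbitrary metric space. arXiv:2201.06553, 2022a.

Y. Elkin and V. Kurlin. Counterexamples expose gaps in the proof of time complexity for cover trees introduced in 2006. arXiv:2208.09447, 2022b.

Y. Elkin and V. Kurlin. A new near-linear time algorithm for $k$-nearest neighbor search using a compressed cover tree. *ICML*, 2023.

T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 1985.

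A. G. Gray and A. W. Moore. 'N-body' problems in statistical learning. *Advances in Neural Information Processing Systems 13*, 2001.

S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM Journal on Computing*, 35:1148–1184, 2006.

M. L. Hetland. Optimal metric search is equivalent to the minimum dominating set problem. arXiv:2008.09607, 2020.

D. R. Karger and M. Ruhl. Finding nearest neighbors in growth-restricted metrics. *STOC*, 2002.

R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NIPS*, 2011.

P. Ram, D. Lee, W. B. March and A. G. Gray. Linear-time algorithms for pairwise statistical problems. *NIPS*, 2009.

J. Ruppert. A Delaunay refinement algorithm for quality 2-dimensional mesh generation. *Journal of Algorithms*, 18, 1995.

R. Sethi and J. D. Ullman. The generation of optimal code for arithmetic expressions. *Journal of the ACM*, 17, 1970.
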